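# Lossless Spike-Driven Inference at Optimal Worst-Case Latency with Depth-Evolving Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Many accurate Spiking Neural Networks (SNNs) are trained with integer activations and then run with binary spikes. In $T$ timesteps, one neuron can encode $T+1$ levels by counting, or $2^T$ levels by power-of-two weights. We ask how many levels can pass through $L$ layers in the same time. We allow one deterministic neuron of arbitrary design per unit and require correctness on every input. For the class of integer networks with bounded layer gain (Lipschitz constant), we determine **exactly** the optimal worst-case error at every $T$, and hence the least latency of lossless inference. On quantized ReLU networks, this error bound is met by an integrate-and-fire neuron whose temporal weights change with depth. At unit gain, **spike counting is exactly optimal** for the class whenever $T\le L+\log_2(T+1)$. At large gain, running the layers in sequence with a one-step overlap is exactly optimal. Within the subclass of quantized ReLU networks, our latency is optimal up to a factor of six for all parameters. It is exactly optimal there at large gain, and at unit gain with sufficient depth.

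## 1 Introduction

SNNs save energy by communicating through binary events, but regression tasks such as object localization need precise activations. A successful recipe is to train with integer activations and unfold each integer into spikes at inference (Luo et al., 2024). SpikeDet (Anonymous, 2026; Zhang et al., 2026) identifies the $T+1$ levels of a spike count as the bottleneck of this recipe. Its Time-Evolving LIF (TE-LIF) neuron gives the $t$-th spike weight $2^{T-t}$, so that a train represents $2^T$ levels.

That count concerns a single neuron. Inside a network, a neuron must commit to its heaviest spike before most of its input has arrived. SpikeDet's hardware listing avoids the difficulty by collecting the whole input before firing, which costs a further window in every layer. The underlying question is how much precision a deep SNN can deliver in $T$ timesteps *from input to output*, and which neuron delivers it.

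We answer this question in the worst case, for deterministic implementations that keep the wiring of the trained network. Our contributions are as follows:

1) We determine the exact optimal error and lossless latency for the class of integer networks of given depth, range and gain (Theorem 4.1). The lower bound places no restriction on neuron dynamics or spike codes. For ReLU units, the upper bound is realized by TE-LIF dynamics with new temporal weights and a bias correction.

2) At unit gain, we show that the optimal weights move from binary coding at the input to spike counting in deep layers. The number of levels has a transition at $T\approx L$ (Theorem 4.2). Eight timesteps carry 256 levels at the input and only nine through five layers.

3) We prove lower bounds that use quantized ReLU units alone (Theorem 4.3). They match our latency within a factor of six everywhere, and exactly in both extreme regimes. For this subclass, the nine-level limit holds from fifteen layers on.

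## 2 Related Work

**Weighted Spikes** appear in Kim et al. (2018) and Stöckl & Maass (2021). Datta et al. (2023) convert $b$-bit networks losslessly by running the layers in sequence, in about $(L+1)b$ steps. Firing earlier causes timing errors (Bu et al., 2022), which have been reduced by signed spikes and short waiting periods (Hu et al., 2023; Gu et al., 2024). Yan et al. (2026) bound the local error of a delayed integrate-and-fire neuron and search for good delays empirically. These works analyze particular neurons. We know of no earlier determination of the optimal latency over all neuron models.

**Expressivity of SNNs** is often measured by counting input regions. A LIF neuron creates $O(T^2)$ regions (Nguyen et al., 2025), and the revised SpikeDet paper obtains $\Theta(2^T/T)$ with power-of-two weights (Zhang et al., 2026). Such counts leave open whether later layers can compute with the information in time.

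**On-line Computation** of arithmetic relies on redundant digits (Trivedi & Ercegovac, 1977) and has been applied to neural inference (Sadegheih et al., 2026). The overlapping intervals in our construction come from this tradition. At unit gain and without rounding, our recursion has the form found by Domanovitz et al. (2023) for a relaying scheme over Gaussian channels. Its solution is the Hamming-ball volume that governs binary search with lies (Rivest et al., 1980). Our lower bounds use indistinguishable inputs, as in communication complexity (Kushilevitz & Nisan, 1997), and the extension formula of McShane (1934).

## 3 Preliminary

**Integer Networks.** Fix an integer $M\ge2$ and a real $\lambda\ge1$. Write $[M]=\{0,\dots,M\}$ and $b=\lfloor\log_2M\rfloor+1$. A network of depth $L$ has layers $0,\dots,L$, and layer 0 holds inputs in $[M]$. Every other unit applies a function $g:[M]^n\to[M]$ to units of the preceding layer. The network has *gain* $\lambda$ if each such function satisfies

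$$|g(a)-g(a')|\le\lceil\lambda\|a-a'\|_\infty\rceil. \tag{1}$$

This covers max-pooling, as well as the *quantized ReLU units of gain $\lambda$*,

$$g(a)=\mathrm{clip}\Big\lfloor w_0+\sum_{j=1}^n w_ja_j\Big\rfloor,\qquad \sum_{j=1}^n|w_j|\le\lambda, \tag{2}$$

where clip truncates to $[0,M]$. Rounding to the nearest integer is a shift of $w_0$.

**Spiking Implementations.** An implementation places at each unit a neuron that emits $S_1,S_2,\ldots\in\{0,1\}$. In layer 0, the train is any function of the unit's value. Elsewhere, $S_t$ is any function of the presynaptic spikes at times $1,\dots,t$. The rules may depend on $T$ and on the entire network, and hidden neurons need not represent their own activations. A one-step synaptic delay would shift layer $\ell$ by $\ell$ steps and add exactly $L$ to each optimal latency below.

**Error and Latency.** A *$(t,k)$-pair* of a unit consists of two network inputs on which its neuron emits the same first $t$ spikes, while its values differ by at least $k$. The *spread* at time $T$ is the largest $k$ for which some layer-$L$ unit has a $(T,k)$-pair. Each output is read from its own train, so the best real-valued readout has worst-case error equal to half the spread. An implementation is *lossless* at time $T$ if the spread is zero.

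Let $T^*=T^*(M,L,\lambda)$ be the least $T$ at which every depth-$L$ network of gain $\lambda$ has a lossless implementation. Define $T_{\mathrm{ReLU}}\le T^*$ likewise for networks built from the units (2).

## 4 Method

We first give the neuron and its optimality theorem. We then analyze unit gain, and finally restrict the lower bounds to ReLU networks.

### 4.1 Depth-Evolving Spiking Neuron

**Limitations of Power-of-Two Weights.** Let $M=2^T-1$ with $T\ge2$, and give every layer the weights $2^{T-t}$. Suppose that the unit $\lfloor(a_1+a_2)/2\rfloor$ receives the first spikes $(1,0)$. Its value can be any integer from $2^{T-2}$ to $3\cdot2^{T-2}-1$. Its own first spike, however, confines the weighted sum to one half of $[M]$. Either choice can be wrong by $2^{T-2}$, a quarter of the range.

**Mathematical Formulation.** A neuron should commit only as far as its inputs allow. We track the length $R_t^\ell$ of the interval that a layer-$\ell$ train leaves open after $t$ steps, and the uncertainty $\eta_t^\ell$ inherited from the preceding layer. Put $R_0^\ell=M$ and $\eta_t^0=0$, and define

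$$\eta_t^\ell=\min\{M,\lceil\lambda R_t^{\ell-1}\rceil\},\qquad R_t^\ell=\Big\lfloor\frac{R_{t-1}^\ell+\eta_t^\ell}{2}\Big\rfloor,\qquad \omega_t^\ell=R_{t-1}^\ell-R_t^\ell. \tag{3}$$

For a unit (2) in layer $\ell$, let $\kappa=\sum_{j\ge1}\max\{-w_j,0\}$. The *depth-evolving neuron* starts from $H_0=w_0-\kappa M$ and follows

$$V_t=H_{t-1}+\omega_t^{\ell-1}\Big(\sum_{j\ge1}w_jS_{j,t}+\kappa\Big);\qquad S_t=\mathbf 1[V_t\ge\omega_t^\ell>0];\qquad H_t=V_t-\omega_t^\ell S_t. \tag{4}$$

An input neuron starts with $H_0$ equal to its value and receives no current. Like TE-LIF, this neuron weights both charging and firing. The essential change is that it charges with the weights of the preceding layer and fires with those of its own.

**Theoretical Insight.** The recursion (3) is exactly the limit of what any neuron can guarantee.

**Theorem 4.1.** *Let $M\ge2$, $\lambda\ge1$ and $L,T\ge0$.*

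*(a) Every depth-$L$ network of gain $\lambda$ has an implementation in which, on every input and at every time $t$, each layer-$\ell$ unit with value $a$ satisfies*

$$0\le a-\sum_{s\le t}\omega_s^\ell S_s\le R_t^\ell .$$

*For quantized ReLU networks, (4) is such an implementation.*

*(b) Some depth-$L$ network of gain $\lambda$ has spread at least $R_T^L$ at time $T$ under every implementation.*

*Hence the optimal worst-case spread for the class (1) is $R_T^L$, and*

$$T^*(M,L,\lambda)=\min\{T:R_T^L=0\}.$$

**Remark.** The proof is in Appendix A. The weights do not depend on $T$ or $L$, so one schedule is optimal for all stopping times and depths at once.

**Inference Stage.** The neuron (4) uses the trained synaptic weights unchanged, and its synapses only accumulate. Each neuron multiplies once per step by an integer shared across its layer. By part (a), a unit whose value is zero never fires.

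### 4.2 From Binary Weights to Spike Counts

Let $N(T,L)$ be the largest number of levels $M+1$ for which $T^*(M,L,1)\le T$.

**Theorem 4.2.** *At unit gain, $\min\{M,b+L\}\le T^*\le M$. For $T\ge2$,*

$$T+1\le N(T,L)\le\max\{T+1,\,2^{T-L}\},$$

*and*

$$\frac1p\le N(T,L)\le1+\frac{L+1}{p},\qquad\text{where } p=2^{-(T+L)}\sum_{k=0}^{L}\binom{T+L}{k}.$$

**Remark.** The proof is in Appendix B. When $T\le L+\log_2(T+1)$, no neuron model can guarantee even one level more than a spike count. When $T\to\infty$ and $L/T\to\alpha<1$, the entropy estimate for binomial sums gives

$$\frac{\log_2N(T,L)}{T}\longrightarrow(1+\alpha)\Big(1-h\Big(\frac{\alpha}{1+\alpha}\Big)\Big)>0,$$

where $h$ is the binary entropy. Temporal weighting therefore yields exponentially many levels once the latency exceeds the depth by a constant factor.

### 4.3 Lower Bounds for ReLU Networks

The hard network in Theorem 4.1(b) uses general units of type (1). The next theorem, proved in Appendix C, shows that ordinary ReLU units already force latency of the same order.

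**Theorem 4.3.** *Let $M\ge2$, $L\ge0$, $\lambda\ge1$ and $\Lambda=\lceil\lambda\rceil$.*

*(a) If $\lambda=1$, then $T_{\mathrm{ReLU}}\ge\min\{M,\lceil L/2\rceil+1\}$, even with fan-in two. In particular, $T_{\mathrm{ReLU}}=T^*=M$ for $L\ge2M-3$.*

*(b) We have $T_{\mathrm{ReLU}}\ge b+L\lfloor\log_2\min\{M,\Lambda\}\rfloor$. If $\Lambda\ge2^{b-1}$, then $T_{\mathrm{ReLU}}=T^*=b+L(b-1)$.*

*(c) We have $T^*\le1+1.71\,(b+L\log_2(2\Lambda))$ and $T^*\le6\,T_{\mathrm{ReLU}}$.*

*(d) The spread $R_T^L$ computed for gain $\lambda$ is also forced by a quantized ReLU network of gain $\Lambda(1+\ln M)$.*

**Size of the Hard Networks.** To defeat rules tailored to the entire network, our proofs use very large networks. Much smaller ones suffice against a *local neuron model*. In such a model, a neuron's rule depends only on its layer index, its own unit's parameters, and $M,L,\lambda,T$.

**Proposition 4.4.** *Fix $T$ and a local neuron model. For this model, the spread bounds of Theorems 4.1(b) and 4.3(d) hold on networks with one output and width at most $9M^2(T+1)$. If $T$ is below the lower bound in Theorem 4.3(a) or (b), the model fails to be lossless on a ReLU network of this size and the stated gain.*

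## 5 Numerical Examples

Both tables are evaluations of (3) at unit gain. Table 1 begins with the TE-LIF weights and ends with plain spike counting. Table 2 uses $T=8$, the default window of SpikeDet, as an end-to-end budget.

Table 1: Optimal temporal weights for 4-bit activations ($M=15$).

| Layer | Weights $\omega_1^\ell,\omega_2^\ell,\dots$ | Exact after step |
|---|---|---|
| 0 | 8, 4, 2, 1 | 4 |
| 1 | 4, 4, 3, 2, 1, 1 | 6 |
| 2 | 2, 3, 3, 3, 2, 1, 1 | 7 |
| 3 | 1, 2, 3, 3, 2, 2, 1, 1 | 8 |
| 5 | 1, 1, 1, 2, 2, 2, 2, 2, 1, 1 | 10 |
| $\ge10$ | fifteen ones | 15 |

Table 2: Levels that can be guaranteed in eight timesteps for the class (1).

| $L$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| $N(8,L)$ | 256 | 64 | 32 | 24 | 15 | 9 |

For 8-bit activations and $L=50$ at unit gain, Theorem 4.3(c) guarantees lossless inference within 100 steps. Sequential binary coding takes 358 steps, even with a one-step overlap between layers.

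## 6 Conclusion

We determined the worst-case latency of lossless spike-driven inference for integer networks of bounded gain, with one neuron per unit. The optimal temporal weights depend on depth as well as time. Binary coding at the input, spike counting in deep unit-gain networks, and sequential execution at large gain are all cases of one recursion.

# Appendix

## A Proof of Theorem 4.1

**1. Monotonicity.** For all $t\ge1$,

$$\eta_t^\ell\le R_t^\ell\le R_{t-1}^\ell. \tag{5}$$

For $\ell=0$ this follows from $R_t^0=\lfloor M/2^t\rfloor$. If it holds for $\ell-1$, then $\eta_t^\ell$ is nonincreasing in $t$, with $\eta_0^\ell=M=R_0^\ell$. Induction on $t$ gives $\eta_t^\ell\le\eta_{t-1}^\ell\le R_{t-1}^\ell$, and the rounded mean of two integers lies between them.

**2. The Construction.** Write $c_t=\sum_{s\le t}\omega_sS_s$, omitting the index of the current layer. Telescoping gives $0\le c_t\le c_t+R_t\le M$. We prove that $a\in[c_t,c_t+R_t]$, by induction on the layer and then on $t$. The case $t=0$ is trivial.

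Each unit has a real number $u$ with $a=\mathrm{clip}\lfloor u\rfloor$, and an estimate $u_t$ available at time $t$, such that

$$u_t\le u\le u_t+\eta_t\qquad\text{whenever }\omega_t>0. \tag{6}$$

These are chosen as follows.

- For an input unit, take $u_t=u=a$.
- For a general unit, take $u=a$, and let $u_t$ be the minimum of $g$ over the integer box $\prod_j[c_{j,t},c_{j,t}+R_t^{\ell-1}]$. This box contains the true arguments, so (1) gives (6).
- For a ReLU unit, take $u=w_0+\sum_jw_ja_j$ and $u_t=w_0+\sum_jw_jc_{j,t}-\kappa R_t^{\ell-1}$. Separating positive and negative weights gives $0\le u-u_t\le\lambda R_t^{\ell-1}$. If $\omega_t>0$, then $\eta_t<M$, so $\lambda R_t^{\ell-1}\le\eta_t$.

Let the neuron fire exactly when $u_t-c_{t-1}\ge\omega_t>0$. For a ReLU unit this is (4), with $V_t=u_t-c_{t-1}$ and $H_t=u_t-c_t$.

If $\omega_t=0$, the interval is unchanged. If the neuron fires, then $u\ge c_t$. Since $c_t\in[M]$, we get $a\ge c_t$, while $a\le c_{t-1}+R_{t-1}=c_t+R_t$.

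If $\omega_t>0$ and the neuron is silent, then $a\ge c_{t-1}=c_t$, and $u<c_t+\omega_t+\eta_t$ by (6). The floor in (3) gives $R_{t-1}+\eta_t\le2R_t+1$, that is, $\omega_t+\eta_t\le R_t+1$. Thus $\lfloor u\rfloor\le c_t+R_t$, and so $a\le c_t+R_t$. This proves (a).

**3. A Universal Network.** Fix a class of units and a fan-in $n$. The class computes finitely many functions $[M]^n\to[M]$. Let $U_0$ be a single input. To form $U_\ell$, take $n$ disjoint copies of $U_{\ell-1}$. For every function in the class and every choice of one top-layer unit from each copy, add a unit that applies this function to the chosen units.

Call a configuration, such as a $(t,k)$-pair, *forced at depth $\ell$* if every implementation of $U_\ell$ has a top-layer unit that exhibits it. An implementation of $U_\ell$ restricts to an implementation of each copy. We may therefore select in each copy a unit with any configuration forced at depth $\ell-1$, and choose the function *afterwards*. The copies have disjoint inputs, so the selected units can be driven independently.

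A unit that copies one argument, with the others held fixed, preserves both values and agreement of spike prefixes. Every configuration used below therefore remains forced at all greater depths.

**4. A Sum That Is Revealed Gradually.** Take $n=M$ and the class (1). We show by induction on $\ell$ that a $(t,R_t^\ell)$-pair is forced at depth $\ell$ for every $t\le T$.

For $\ell=0$, at least $\lceil(M+1)/2^t\rceil=R_t^0+1$ input values share their first $t$ spikes. The smallest and largest of them form the pair.

For $\ell\ge1$, write $\eta_t=\eta_t^\ell$. For $i=1,\dots,M$, let $t_i$ be the largest $t\le T$ with $\eta_t\ge i$. In copy $i$, select a unit with a $(t_i,R_{t_i}^{\ell-1})$-pair, and call its two values $v_i\le v_i+d_i$. Then

$$\lceil\lambda d_i\rceil\ge\eta_{t_i}\ge i. \tag{7}$$

Each $y\in\{0,1\}^M$ selects one input from each pair, and gives these units the values $a^y=(v_i+y_id_i)_i$. With $|y|=\sum_iy_i$, define

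$$g(a)=\min\Big\{M,\ \min_y\big(|y|+\lceil\lambda\|a-a^y\|_\infty\rceil\big)\Big\}. \tag{8}$$

The triangle inequality and subadditivity of the ceiling show that $g$ satisfies (1). If $i$ is the largest index at which $y$ and $y'$ differ, then (7) gives

$$\big||y|-|y'|\big|\le i\le\lceil\lambda\|a^y-a^{y'}\|_\infty\rceil .$$

Hence $g(a^y)=|y|$.

Consider the unit of $U_\ell$ that applies $g$ to the selected units. If $t\le T$ and $i\le\eta_t$, then $t\le t_i$, so the first $t$ spikes from copy $i$ do not depend on $y_i$. The unit thus has value $|y|$, while its first $t$ spikes depend only on $(y_i)_{i>\eta_t}$.

**5. Deriving the Bound.** We choose bits $\sigma_1,\sigma_2,\dots$ in turn. Let $P_t$ be the set of sums $\sum_{i>\eta_t}y_i$ over those $y$ on which the unit's train begins with $\sigma_1\cdots\sigma_t$. We maintain

$$|P_t|\ge R_t^\ell-\eta_t+1,$$

which holds for $P_0=\{0\}$.

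The coordinates $\eta_t<i\le\eta_{t-1}$ do not affect the first $t-1$ spikes. The sums $\sum_{i>\eta_t}y_i$ compatible with $\sigma_1\cdots\sigma_{t-1}$ therefore form the set $P_{t-1}+\{0,\dots,\eta_{t-1}-\eta_t\}$. Its size is at least

$$|P_{t-1}|+\eta_{t-1}-\eta_t\ge R_{t-1}^\ell-\eta_t+1 .$$

One choice of $\sigma_t$ retains at least half of these sums, so

$$|P_t|\ge\Big\lceil\frac{R_{t-1}^\ell-\eta_t+1}{2}\Big\rceil=R_t^\ell-\eta_t+1 .$$

Now take a vector realizing $\min P_t$ and set its first $\eta_t$ coordinates to 0. Take another realizing $\max P_t$ and set those coordinates to 1. Both produce $\sigma_1\cdots\sigma_t$, and their values differ by at least $|P_t|-1+\eta_t\ge R_t^\ell$. This completes the induction, and the network $U_L$ proves (b). ∎

## B Proof of Theorem 4.2

Here $\eta_t^\ell=R_t^{\ell-1}$ for $\ell\ge1$, so $R_t^{\ell-1}\le R_t^\ell$ by (5). Let $T_\ell$ be the first $t$ with $R_t^\ell=0$. Then $T_0=b$ and $T_L=T^*$.

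**1. Every Step Makes Progress.** Each sequence $R^\ell$ decreases strictly until it reaches zero. This is clear for $\ell=0$. If it holds for $\ell-1$ and $R_{t-1}^\ell\ge1$, then

$$R_t^{\ell-1}\le\max\{0,R_{t-1}^{\ell-1}-1\}\le R_{t-1}^\ell-1 .$$

By (3), $R_t^\ell<R_{t-1}^\ell$. Hence $T_{\ell-1}\le T_\ell\le M$.

**2. Every Layer Costs a Step.** Suppose that $T_{\ell-1}<M$. Then $R^{\ell-1}$ drops by at least two at some step $s\le T_{\ell-1}$, so $R_{s-1}^\ell\ge R_s^{\ell-1}+2$. This gives $R_s^\ell\ge R_s^{\ell-1}+1$.

The excess persists. Let $s<t\le T_{\ell-1}$ and suppose that $R_{t-1}^\ell\ge R_{t-1}^{\ell-1}+1$. Step 1 gives $R_{t-1}^\ell\ge R_t^{\ell-1}+2$, so $R_t^\ell\ge R_t^{\ell-1}+1$. At $t=T_{\ell-1}$ we conclude that $T_\ell>T_{\ell-1}$. Therefore $T^*\ge\min\{M,b+L\}$.

By Step 1, $M=T$ is feasible in $T$ steps. If some $M>T$ is feasible, then $b+L\le T$, so $M+1\le2^b\le2^{T-L}$. This proves the first pair of bounds on $N$.

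**3. Comparison with Pascal's Rule.** Let $p_t^\ell=2^{-(t+\ell)}\sum_{k\le\ell}\binom{t+\ell}{k}$, and set $p_t^{-1}=R_t^{-1}=0$ for $t\ge1$. Then $p_0^\ell=1$ and $p_t^\ell=(p_{t-1}^\ell+p_t^{\ell-1})/2$. Each floor in (3) loses at most $1/2$, so induction gives

$$Mp_t^\ell-(\ell+1)\le R_t^\ell\le Mp_t^\ell .$$

Thus $Mp<1$ implies $R_T^L=0$, which in turn implies $Mp\le L+1$. These two implications give the remaining bounds. ∎

## C Proof of Theorem 4.3

We use the universal networks of Appendix A, built from ReLU units. In Steps 1–3, the gain is one and the fan-in is two.

**1. Forks.** For $t\ge1$ and $k\ge0$, a *$(t,k)$-fork* of a unit is a triple $(x^0,x^1,x^2)$ of network inputs, not necessarily distinct, with two properties:

- The first $t-1$ spikes agree on all three inputs, and the $t$-th spike agrees on $x^1$ and $x^2$.
- Some affine map with slope in $[-1,1]$ sends the three values to $0,\delta,k+1$, where $\delta\in\{0,1\}$.

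The inputs $x^1,x^2$ of such a fork form a $(t,k)$-pair. Also, any $(t-1,1)$-pair gives a $(t,0)$-fork with $x^1=x^2$.

**2. One Layer Widens a Fork.** Let $1\le k\le M-1$. Suppose that a $(t,k-1)$-fork and a $(t-1,k+1)$-pair are forced at depth $\ell$. We show that a $(t,k)$-fork is forced at depth $\ell+1$.

In the first copy, take a fork $(x^0,x^1,x^2)$ whose affine map $\phi$ gives the values $0,\delta,k$. In the second copy, take a pair $(z^0,z^1)$ and an affine map $\psi$, with slope in $[-1,1]$, that sends its values to $0,k+1$. With $\varepsilon=1/(M+1)$, the ReLU unit

$$g(a,a')=\mathrm{clip}\big\lfloor(1-\varepsilon)(\phi(a)+1)+\varepsilon\,\psi(a')\big\rfloor$$

has gain one. On the inputs

$$A=(x^0,z^0),\quad B=(x^1,z^0),\quad C=(x^2,z^0),\quad D=(x^2,z^1),$$

it takes the values $0,\ \delta,\ k,\ k+1$. Its first $t-1$ spikes agree on all four inputs, and its $t$-th spike agrees on $B$ and $C$. Since spikes are binary, the $t$-th spike also agrees on two of $A,C,D$.

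- If it agrees on $A$ and $C$, then $(D,C,A)$ is a $(t,k)$-fork under the map $a\mapsto k+1-a$.
- If it agrees on $C$ and $D$, then $(A,B,D)$ is a $(t,k)$-fork.
- If it agrees on $A$ and $D$, then $(A,A,D)$ is a $(t,k)$-fork.

**3. Proof of (a).** We claim that a $(t,k)$-fork is forced at depth $2(t-1)+k$ whenever $t\ge1$ and $0\le k\le M-t$. We use induction on $t$ and then on $k$.

A $(0,M)$-pair is forced at every depth, so Steps 1 and 2 settle $t=1$. Let $t\ge2$. A $(t-1,1)$-pair is forced at depth $2t-3$, which settles $k=0$. For $k\ge1$, both a $(t,k-1)$-fork and a $(t-1,k+1)$-fork are forced at depth $2(t-1)+k-1$. The latter contains the pair that Step 2 needs, and the claim follows.

Take $t=\min\{M-1,\lceil L/2\rceil\}$. For $L\ge1$, a $(t,1)$-pair is forced at depth $2t-1\le L$, so $T_{\mathrm{ReLU}}\ge t+1$. The case $L=0$ is trivial. The stated equality follows from $T_{\mathrm{ReLU}}\le T^*\le M$.

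**4. Proof of (b).** Let $K=\min\{M,\Lambda\}$ and $j=\lfloor\log_2K\rfloor$, and use gain $\lambda$ and fan-in $K$. A $(b-1,1)$-pair is forced at depth 0, since $M+1>2^{b-1}$.

Suppose that a $(t,1)$-pair is forced at depth $\ell$. Select one in each copy, with values $v_i<v_i+d_i$. Let $\varepsilon=\min\{1,\lambda-K+1\}>0$ and $s=\sum_i(a_i-v_i)/d_i$. The unit

$$\mathrm{clip}\big\lfloor s+(1-\varepsilon)(1-s/K)\big\rfloor$$

has absolute weight sum at most $K-1+\varepsilon\le\lambda$. On the selected inputs it equals $s$, so it takes all $K+1$ values $0,\dots,K$ while emitting the same first $t$ spikes. Since $2^j<K+1$, two of these values also share the next $j$ spikes. A $(t+j,1)$-pair is therefore forced at depth $\ell+1$. Induction gives $T_{\mathrm{ReLU}}\ge b+Lj$.

For the upper bound, starting at the step at which $R^{\ell-1}$ reaches zero, $R^\ell$ is halved and rounded down at every step. It therefore reaches zero at most $b-1$ steps later. Thus $T^*\le b+L(b-1)$. If $\Lambda\ge2^{b-1}$, then $j=b-1$ and the two bounds coincide.

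**5. Proof of (c).** From $R_t^\ell\le(R_{t-1}^\ell+\Lambda R_t^{\ell-1})/2$, induction gives $R_t^\ell\le M(2/3)^t(2\Lambda)^\ell$. Since $M<2^b$ and $1/\log_2(3/2)<1.71$, the first inequality follows.

For the second, write $\tau=T_{\mathrm{ReLU}}$. By (b), $\tau\ge b+Lj\ge b\ge2$.

- If $\Lambda=1$, then by (a) either $\tau\ge M\ge T^*$ or $L\le2\tau-2$. In the latter case, $T^*\le1+1.71(3\tau-2)\le6\tau$.
- If $2\le\Lambda\le M$, then $\log_2(2\Lambda)\le3j$, so $T^*\le1+1.71(3\tau-2b)\le6\tau$.
- If $\Lambda>M$, then $T^*=\tau$ by (b).

**6. Proof of (d).** Repeat Steps 4 and 5 of Appendix A with ReLU units of gain $\Lambda(1+\ln M)$, replacing (8) by

$$g(a)=\mathrm{clip}\Big\lfloor\sum_{i=1}^M\frac{a_i-v_i}{d_i}\Big\rfloor .$$

Again $g(a^y)=|y|$. By (7), $\Lambda d_i\ge i$, so the weights sum to at most $\Lambda\sum_{i\le M}1/i\le\Lambda(1+\ln M)$. The rest of the argument is unchanged. ∎

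## D Proof of Proposition 4.4

Under a local model, a subnetwork behaves identically wherever it is placed. We can therefore run the inductions above while keeping only the selected units. Each pair or fork is then carried by a tree. At each depth we use at most $M(T+1)$ such trees, each with at most three distinguished inputs and fan-in at most $M$. Every distinguished input of a tree restricts to a distinguished input of each subtree.

The final conclusion concerns two inputs $x,x'$ of one tree. Label each unit by the tree rooted at it and by the restrictions of $x$ and $x'$ to that tree. Each layer has at most $9M(T+1)$ labels, and a unit's label determines the labels of its children.

Build a network with one output unit and $M$ replicas of each label in every lower layer. Connect the $i$-th argument of each unit to the $i$-th replica of the appropriate label. The labels in layer 0 define two inputs of this network. By induction on the layer, every replica has the same values and spike trains on these inputs as its original has on $x$ and $x'$. The output unit therefore has the required pair. ∎

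## E Limitation

Between the two extreme regimes, we determine $T_{\mathrm{ReLU}}$ only up to a factor of six. Whether it always equals $T^*$ remains open. All bounds are worst-case, so a particular trained network may need fewer steps on typical data. We treat layered networks with static inputs and one deterministic binary neuron per unit. We do not optimize energy or throughput, and we report no experiments.
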